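\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\ok}{\overline{k}}
\newcommand{\ob}{\overline{\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\app}[2]{\setcounter{equation}{0}%
\renewcommand{\theequation}{#1-\arabic{equation}}\section*{Appendix #1: #2}}

\begin{document}
\title{Slow Synaptic Depression Limits the Mode Expansion of Moving Bumps: Echoes, Accuracy and Phase Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moving bumps in continuous attractor neural networks (CANNs) with short-term depression (STD) are often computed by expanding their profiles in harmonic oscillator modes. We determine what can be gained by raising the order $n$ of this expansion in the Gaussian model of Fung, Wong, Wang and Wu, on the line and without input. Truncation sends the depressed wake back to the bump, as on a ring about $\sqrt{8n}$ interaction ranges long, and odd orders reverse the sign of the wake. For slow, weakly depressed bumps with long wakes, and for $n$ above an absolute constant, we prove matching lower and upper bounds on the resulting error. Finding the effect of STD on the critical inhibition to relative accuracy $\theta$ takes order $\frac18(v\tau)^2[\log(1/\theta)+O(1)]^2$, where $v$ is the speed and $\tau$ is the ratio of the depression and synaptic time constants. The error also changes the phase diagram. If the inhibition is a fraction $\delta$ below its critical value, with $\delta\to0$ and $\tau\delta^2\to\infty$, the full network has moving bumps only up to an STD strength asymptotic to $(\sqrt{15}/40\pi)\tau\delta^2$. Every odd order up to a constant times $(\tau\delta)^2$ has them at strengths of order $\tau\delta$. Finally, for the same slow bumps, replacing one basis function lowers the required order to $O(\log^2(1/\theta))$, independently of $\tau$. The results concern the existence of moving bumps, not their stability.
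\end{abstract}

\section{Introduction}

A synapse that has been active is temporarily weakened, and it recovers much more slowly than a synaptic current decays (Tsodyks, Pawelzik, and Markram, 1998). This short-term depression (STD) has a marked effect on continuous attractor neural networks (CANNs), which represent a stimulus by the position of a bump of activity (Amari, 1977). The bump uses up the resources beneath it and may start to travel toward fresher synapses (York and van Rossum, 2009).

A standard analytical tool for CANNs with Gaussian interactions is the perturbation method of Fung, Wong, and Wu (2010). The profiles are expanded in harmonic oscillator modes centered on the bump, and the expansion is cut off at some order. Fung, Wong, Wang, and Wu (2012) extended the method to dynamical synapses and computed the boundary of the moving phase at orders 1, 2 and 11. They reported that it tends to favor the moving bump too much when STD is strong. They attributed this to the tail of depression behind the bump and pointed to higher orders as the remedy. Fung and Amari (2015) carried the method to two dimensions. Wang, Lam, Fung, Wong, and Wu (2015) explored the one-dimensional model further, using simulations and Fourier modes. In these studies, accuracy is judged by comparison with simulations. Traveling pulses have been constructed rigorously in neural fields with STD and sigmoidal firing rates (Faye, 2013; Hastings, 2015). For the Gaussian CANN with STD, we know of no error bound for the mode expansion and no proved formula for the outer boundary of the moving phase.

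The closest work on such truncations comes from plasma physics. Hermite discretizations of kinetic equations suffer from recurrence: a disturbance is reflected at the highest mode and returns after a time proportional to the square root of the number of modes. It can be suppressed by artificial collisions or filters (Grant and Feix, 1967; Cai and Wang, 2018). Issan, Chapurin, Koshkarov, and Delzanno (2024) compare these remedies and discuss the different linear responses obtained with even and odd numbers of modes. Our linear analysis describes the same mechanism. Our main concern is its effect on the nonlinear moving bump, with estimates that are uniform in the order and in the time scale of STD.

We first show that truncation acts on the retained modes exactly as closing the line into a ring would. The bump meets an echo of its own wake. At odd orders the echo is inverted, so that depression returns as facilitation.

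We then compute the effect of the echo on slow, weakly depressed bumps with long wakes. Their activity profiles are nearly Gaussian, so one might expect a few modes to suffice. However, above a fixed order, the error in their critical inhibition alternates in sign, and it becomes small only when the ring is longer than the wake. The order needed therefore grows as the square of the depression time constant. We obtain the sharp constant in this law, and we show that changing one basis function removes the dependence on that time constant.

We also find the asymptotic boundary of the moving phase in the full network, for nearly critical inhibition and sufficiently slow STD. This result covers localized bumps of every speed and shape. The true boundary is quadratic in the distance to critical inhibition. The odd truncations, up to an order that again grows as the square of the time constant, extend the moving phase at least linearly.

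Section 2 defines the model and its truncations. Section 3 describes the echo, and Section 4 gives the bounds on the order. Section 5 compares the phase diagrams, and Section 6 presents the modified basis. Section 7 discusses the scope of the results. The proofs are in the appendices.

\section{Models and Methods}

We use the model of Fung et al.\ (2012) on the line, without facilitation or input. Lengths are measured in units of the interaction range, and times in units of the synaptic time constant $\tau_s$. We write $\tau=\tau_d/\tau_s$, where $\tau_d$ is the recovery time of STD. The rescaled current $u$ and the depleted fraction of resources $q=1-p$ obey
\begin{equation}
\partial_tu=-u+J[(1-q)r],\qquad \tau\,\partial_tq=-q+\ob(1-q)r,\qquad
r=\frac{u^2}{B},\qquad B=1+\frac{\ok}{4M}\int u^2dx .
\end{equation}
Here $M=2\sqrt{2\pi}$, and $J$ is convolution with $J(x)=e^{-x^2/2}/\sqrt{2\pi}$. The parameters $\ok>0$ and $\ob>0$ are their rescaled strengths of inhibition and STD. Without STD, the Gaussian bump exists for $\ok\le1$.

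A moving bump has the form $u=BU(x-vt)$, $q=q(x-vt)$, where we may take $v>0$. Put
\[
h=(1-q)U^2,\qquad \mu=\frac1{v\tau},\qquad \eta=\mu\ob B .
\]
Thus $1/\mu$ is the length of the wake. With the origin at the center of mass, the equations are
\begin{equation}\label{eq:exact}
U-vU'=Jh,\qquad \mu q-q'=\eta h,\qquad \int xU\,dx=0 .
\end{equation}
We fix $v$ and $\tau$ and solve for $U\not\equiv0$, a bounded $q$, and $\eta>0$. Each solution gives a parabola in the phase diagram,
\begin{equation}\label{eq:parabola}
\ok=\frac{4(B-1)}{EB^2},\qquad \ob=\frac{\tau v\eta}{B}\qquad(B>1),\qquad\text{where } E=\frac1M\int U^2dx .
\end{equation}
As in Fung et al.\ (2012, Appendix D), these parabolas sweep out the region in which moving bumps exist. The largest inhibition on a parabola is $1/E$, which we call the critical inhibition of that bump. For $v=\eta=0$ and $q=0$ we have the Gaussian
\[
U_*=\sqrt2\,e^{-x^2/4},\qquad h_*=U_*^2,\qquad Jh_*=U_*,\qquad \int h_*=M,\qquad E=1 .
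\]

Let $w_k=(2^kk!\sqrt\pi)^{-1/2}H_k(x)e^{-x^2/2}$ be the Hermite functions, and let $v_k(x)=2^{-1/4}w_k(x/\sqrt2)$. Denote the spans of $v_0,\dots,v_m$ and $w_0,\dots,w_n$ by $V_m$ and $W_n$, and the orthogonal projections onto them by $P=P_m$ and $\Pi=\Pi_n$. The \emph{truncation of order} $(m,n)$ seeks $U\in V_m$, $q\in W_n$ and $\eta>0$ such that
\begin{equation}\label{eq:trunc}
P(U-vU'-Jh)=0,\qquad \Pi(\mu q-q'-\eta h)=0,\qquad \int xU\,dx=0 .
\end{equation}
Eq.~\eqref{eq:parabola} is unchanged. The $n$th order perturbation of Fung et al.\ (2012) is the case $m=n$. If $m=1$, the last condition forces $U$ to be Gaussian, and we obtain their Gaussian approximation. We also allow $m=\infty$, meaning $P=1$.

We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and product of $L^2$, and $\jx=(1+x^2)^{1/2}$. Profiles $U$ are taken in the space $X$, and $q$ is measured in the space $Z$, where
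\[
\|U\|_X^2=\sum_k(k+1)^2\ip U{v_k}^2,\qquad \|q\|_Z=\|q\|_\infty+\|\jx^{-1}q'\| .
\]
Membership in $X$ means that $U''$ and $\jx^2U$ are square integrable. A solution is \emph{weakly depressed} if
\begin{equation}\label{eq:ball}
\|U-U_*\|_X+\|q\|_Z+|\eta|\le r_0 ,
\end{equation}
where $r_0$ is a small absolute constant. Constants implied by $O$, $\lesssim$ and $\asymp$ never depend on $v$, $\tau$, $m$ or $n$.

\section{Echoes in the Truncated Dynamics}

The exact equation for $q$ gives $q=\eta Rh$, where
\[
Rf(x)=\int_x^\infty e^{\mu(x-y)}f(y)\,dy .
\]
The truncated equation gives $q=\eta R_nh$, where $R_nf$ is the element of $W_n$ with $\Pi(\mu-\partial)R_nf=\Pi f$. On the retained modes, the two operators differ by a single term.

\begin{theorem}\label{th:echo}
For every $n\ge0$, $\mu>0$ and $f,g\in W_n$,
\begin{equation}\label{eq:ring}
\ip g{R_nf}=\iint g(x)\,e^{\mu(x-y)}\bigl(\mathbf 1_{y>x}+\rho_n\bigr)f(y)\,dx\,dy ,
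\end{equation}
where
\[
\rho_n=\frac{\sigma_n}{1-\sigma_n},\qquad \sigma_n=(-1)^ne^{-\mu L_n},
\]
and $L_n=L_n(\mu)>0$ satisfies $8(n+1)\le L_n^2\le8(n+2)+4\mu^2$.
\end{theorem}

In Fourier variables, Eq.~\eqref{eq:ring} is a form of the classical remainder formula for Gaussian quadrature of a function with a pole (see Barrett, 1961). Appendix A gives a direct proof, which also supplies the formulas needed for the nonlinear problem.

Since $\rho_n=\sigma_n+\sigma_n^2+\cdots$, the kernel agrees, for $|x-y|<L_n$, with the Green's function of a ring of length $L_n$. The term $\sigma_n^j$ represents what is left of the wake after $j$ laps. The ring is periodic for even $n$ and antiperiodic for odd $n$. For example, take $\tau=50$ and $n=11$, as in Fung et al.\ (2012). Then $L_n\approx10$, and at $v=0.1$ we have $\sigma_n\approx-0.14$. Reducing $|\sigma_n|$ to $0.01$ at this speed requires $n\ge65$.

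\section{The Order Needed for a Given Accuracy}

It is not surprising that many modes are needed to draw a long wake. This alone says little about $E$, since the wake lies where the neurons have stopped firing. The echo carries the error back into the active region. The next theorem measures its effect. Put
\[
\kappa=\sqrt{10\pi/3}.
\]

\begin{theorem}\label{th:error}
There are positive absolute constants $r_0,c_0,\gamma,n_0$ such that the following holds whenever
\begin{equation}\label{eq:range}
0<v\le c_0,\qquad \mu=\frac1{v\tau}\le c_0,\qquad n_0\le n\le m\le\infty .
\end{equation}
\begin{enumerate}
\item[(a)] Eq.~\eqref{eq:exact} has exactly one weakly depressed solution. Both $E-1$ and $M\eta$ have the form $\kappa v[1+O(v+\mu)]$.
\item[(b)] If $\sigma_n\le1/2$, and in particular if $n$ is odd, Eq.~\eqref{eq:trunc} has exactly one weakly depressed solution. Its value $E_{m,n}$ satisfies
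\begin{equation}\label{eq:error}
E_{m,n}-E=2\kappa v\rho_n\bigl[1+O(v+\mu+e^{-\gamma\sqrt n})\bigr],
\end{equation}
and the bracket lies between $1/2$ and $3/2$.
\item[(c)] If $\sigma_n>1/2$, every weakly depressed solution of Eq.~\eqref{eq:trunc} has $E_{m,n}-E\gtrsim v$.
\end{enumerate}
\end{theorem}

The proof is in Appendices C and D. By part (a), STD lowers the critical inhibition by about $\kappa v$. By part (b), truncation multiplies this shift, to leading order, by
\[
1+2\rho_n=\begin{cases}\tanh(L_n/2v\tau),& n\text{ odd},\\ \coth(L_n/2v\tau),& n\text{ even}.\end{cases}
\]
Odd orders make the moving bump too resistant to inhibition, and even orders make it too fragile. At a fixed odd order, the whole leading effect of STD is lost as $\tau\to\infty$. Treating $U$ exactly, by taking $m=\infty$, does not help.

\begin{corollary}
There is an absolute constant $C$ such that the following holds under \eqref{eq:range}, for $0<\theta<1$. For the truncation to have a weakly depressed solution with $|E_{m,n}-E|\le\theta v$, the condition
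\[
\sqrt{8n}\ge v\tau\,[\log(1/\theta)-C]
\]
is necessary, and the same condition with $+C$ is sufficient.
\end{corollary}

\begin{proof}
By parts (b) and (c), the error is always $\gtrsim v|\sigma_n|$, and it is $\lesssim v|\sigma_n|$ if $|\sigma_n|\le1/2$. By Theorem~\ref{th:echo}, $-\log|\sigma_n|=\mu\sqrt{8n}+O(1)$.
\end{proof}

\section{Phase Diagrams near the Critical Inhibition}

\subsection{The Full Network: A Quadratic Boundary}

Let $\ok=1-\delta$. Let $\ob_{\max}(\delta,\tau)$ be the supremum of the STD strengths at which the full network has a moving bump with $U\in X$. We do not assume that the bump is slow, weakly depressed or single-peaked.

\begin{theorem}\label{th:true}
As $\delta\to0^+$ and $\tau\delta^2\to\infty$,
\[
\ob_{\max}(\delta,\tau)=\Bigl(\frac{\sqrt{15}}{40\pi}+o(1)\Bigr)\tau\delta^2 .
\]
\end{theorem}

The exponent comes from Theorem~\ref{th:error}(a). A slow bump needs $\ob\asymp\tau v^2$ to keep moving, and the margin $\delta$ allows speeds only up to about $\delta/\kappa$. The main task is to exclude all other moving bumps, which is done in Appendix E.

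\subsection{Odd Orders: A Spurious Moving Phase}

The next result holds down to $n=1$ and includes the Gaussian approximation.

\begin{theorem}\label{th:odd}
There is an absolute constant $c>0$ with the following property. Let $0<\delta\le c$ and $1\le m\le\infty$, and let $n$ be odd with $n\le c(\tau\delta)^2$. Then the truncation of order $(m,n)$ has a moving bump at $\ok=1-\delta$ for some $\ob\ge c\tau\delta$.
\end{theorem}

As shown in Appendix F, the inverted echo cancels the term of order $v$ in $E$. The margin $\delta$ then appears to allow speeds of order $\sqrt\delta$. In the limit of Theorem~\ref{th:true}, all these truncations overestimate $\ob_{\max}$ by a factor $\gtrsim1/\delta$. In particular, they predict moving bumps at parameters where the network has none.

\section{Restoring Accuracy with One Wake Mode}

The echo can be removed by giving the wake a basis function of its own. Adding a function with the correct far field is a familiar device in spectral methods (Boyd, 2001). We replace the top mode $w_n$ in the expansion of $q$ by
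\begin{equation}\label{eq:wake}
e^{\mu x}\,\mathrm{erfc}\Bigl(\frac{x+\mu}{\sqrt2}\Bigr),
\end{equation}
which is a multiple of $Rw_0$. We keep Eq.~\eqref{eq:trunc}, including the projection onto $w_0,\dots,w_n$. The numbers of equations and unknowns are unchanged.

\begin{theorem}\label{th:repair}
Under \eqref{eq:range}, the modified truncation has exactly one weakly depressed solution. Its errors in $E$, in $\eta$, in $U$ (measured in $X$) and in $q$ (measured in $Z$) are $O(ve^{-2\gamma\sqrt n})$, uniformly in $\tau$.
\end{theorem}

The proof is at the end of Appendix C. Thus, for $\theta\le1/2$, an error $\theta v$ is reached at order $O(\log^2(1/\theta))$, however slow the depression is.

\section{Conclusions and Discussions}

For slow bumps with long wakes, the oscillator expansion converges, but the order it needs is set by the squared length of the wake. Weakness of the depression does not make a fixed order accurate. This has three consequences.

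First, the parity of the order matters. In the range of Theorem~\ref{th:error}(b), two consecutive orders bracket the true critical inhibition, so their difference bounds the error.

Second, increasing the order cannot repair the phase diagram uniformly in $\tau$ if the order stays odd and bounded. The direction of the error in Theorem~\ref{th:odd} agrees with the bias reported by Fung et al.\ (2012), and suggests that the echo contributes to it.

Third, the obstacle lies in the choice of basis. A description of these bumps with few variables remains possible once the wake mode is included.

Theorem~\ref{th:echo} holds at all speeds and orders, but the nonlinear error bounds are proved only in the range \eqref{eq:range}. We have not computed $c_0$ or $n_0$, so we do not claim that particular published simulations lie in this range. Those simulations were also run on a finite ring, which produces an echo of its own. Finally, we have studied the existence of steadily moving bumps. Their stability, and the tracking of stimuli, require separate analysis.

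\newpage
\app{A}{The Truncated Green's Function}

Write $N=n+1$, $\sigma=\sigma_n$ and $\rho=\rho_n$. Define
\[
\ell_\pm(f)=\int e^{\pm\mu x}f\,dx,\qquad \ell_k=\ell_+(w_k)=(-1)^k\ell_-(w_k).
\]
The generating function of the Hermite polynomials gives
\[
\chi_k(s):=\int w_0(x)w_k(x+s)\,dx=\frac{s^ke^{-s^2/4}}{\sqrt{2^kk!}} .
\]
Put $A_k^\pm=\int_0^\infty e^{\pm\mu s}\chi_k(s)\,ds$. Then $\ip{w_0}{Rw_k}=A_k^-$. Integrating $e^{\mu s}\chi_k(s)$ over the whole line gives
\begin{equation}\label{eq:ellA}
\ell_0\ell_k=A_k^++(-1)^kA_k^- .
\end{equation}
We claim that
\begin{equation}\label{eq:key}
\ip g{Rw_k}=A_k^-\ell_+(g)/\ell_0\qquad(g\in W_k).
\end{equation}
This holds for $g=w_0$. If $g=(\mu+\partial)g_1$ with $g_1\in W_{k-1}$, both sides vanish after integration by parts, because $(\mu-\partial)Rw_k=w_k$ is orthogonal to $g_1$. These functions span $W_k$, which proves the claim.

Define
\[
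\sigma=(-1)^nA_N^-/A_N^+,\qquad \psi=(-1)^nRw_N/\ell_N .
\]
By Eq.~\eqref{eq:ellA}, $\ell_0\ell_N=A_N^+(1-\sigma)>0$. The operator $\mu-\partial$ maps $W_n$ injectively into $\{g\in W_N:\ell_-(g)=0\}$. Both spaces have dimension $N$, so the map is onto, and its inverse is $R$. The function $\Pi f+(-1)^n\ell_-(\Pi f)w_N/\ell_N$ lies in the second space and has projection $\Pi f$. With Eq.~\eqref{eq:key}, this yields
\begin{equation}\label{eq:Rn}
R_nf=R\Pi f+\ell_-(\Pi f)\,\psi,\qquad \ip g\psi=\rho\,\ell_+(g)\quad(g\in W_n).
\end{equation}
Eq.~\eqref{eq:ring} follows. For odd $n$, the argument also holds at $\mu=0$, with $\sigma=-1$.

It remains to bound $L_n=\mu^{-1}\log(A_N^+/A_N^-)$. Let $\bar s(t)$ be the mean of the probability density proportional to $s^Ne^{-s^2/4+ts}$ on $s>0$. Then
\[
L_n=\frac1\mu\int_{-\mu}^\mu(\bar s(t)-t)\,dt .
\]
Integration by parts gives $N\,\mathbb E[1/s]=\bar s/2-t$ and $\mathbb E[s^2]=2N+2+2t\bar s$. The first identity implies $\bar s>t$. Applying Jensen's inequality to both gives $2N\le\bar s^2-2t\bar s\le2N+2$. Hence $\sqrt{2N}\le\bar s-t\le\sqrt{2N+2+\mu^2}$ for $|t|\le\mu$. This proves Theorem~\ref{th:echo}.

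\app{B}{Estimates Uniform in the Order}

Let $Q^s$ be the space with squared norm $\sum(k+1)^s\ip f{w_k}^2$. For integer $s\ge0$, the ladder relations show that this norm is equivalent to $\sum_{i+j\le s}\|x^i\partial^jf\|$. The same holds with $v_k$ in place of $w_k$, so $X=Q^2$. Let $\|h\|_Y=\|h'\|+\|\jx^3h\|$. Then $Y\subset Q^1\subset L^1$. Since $\|\jx f\|_\infty\lesssim\|f\|_X$ and $(Rf)'=\mu Rf-f$, we have, for $0\le\mu\le1$,
\begin{equation}\label{eq:basic}
\|qfg\|_Y\lesssim\|q\|_Z\|f\|_X\|g\|_X,\qquad \|Jh\|_{Q^3}\lesssim\|h\|_Y,\qquad \|Rf\|_Z\lesssim\|f\|_{Q^1}.
\end{equation}
Put $\omega=e^{-\mu\sqrt{2N}}$, and note that $1+\rho=1/(1-\sigma)\ge1/2$.

\begin{lemma}\label{le:bounds}
Let $0<\mu\le1$, or let $\mu=0$ and $n$ be odd. Then
\[
|\sigma|\asymp\omega^2,\quad |\ell_-(\Pi f)|\lesssim\omega^{-1}\|f\|_{Q^1},\quad \|\psi\|_Z\lesssim(1+\rho)\omega,\quad \|R_nf\|_Z\lesssim(1+\rho)\|f\|_{Q^1}.
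\]
\end{lemma}

\begin{proof}
On $s\ge0$, the function $\chi_k$ is largest at $\sqrt{2k}$, where Stirling's formula gives $\chi_k\asymp(k+1)^{-1/4}$. The second derivative of its logarithm is at most $-1/2$, and is at least $-1$ to the right of the maximum. Comparison with Gaussians gives
\begin{equation}\label{eq:Ak}
A_k^\pm\asymp(k+1)^{-1/4}e^{\pm\mu\sqrt{2k}} .
\end{equation}
This proves the first claim. The second follows from Eq.~\eqref{eq:ellA} and the Cauchy--Schwarz inequality, since $\sum(k+1)^{-3/2}<\infty$.

Next put $\nu=2N+1$ and $D=x^2-\nu$, so that $w_N''=Dw_N$. We use the classical bound
\[
|w_N(x)|\lesssim(\nu^{1/3}+|D|)^{-1/4}\qquad(x\in\mathbb R)
\]
(Askey and Wainger, 1965; Muckenhoupt, 1970). Splitting the line at $x^2=\nu/2$ gives $\|\jx^{-1}w_N\|\lesssim N^{-1/4}$.

We claim that $I(x)=\int_x^\infty w_N$ is also $O(N^{-1/4})$. The region $|D|\le\nu^{1/3}$ has length $O(\nu^{-1/6})$ and contributes $O(\nu^{-1/4})$. Elsewhere, $D$ changes by at most a factor of two over a distance that is a small constant times $|D|^{-1/2}$. Interpolating between $w_N$ and $w_N''$ over this distance gives $|w_N'|\lesssim|D|^{1/4}$. For each $j\ge0$, the set where $2^j\le\nu^{-1/3}|D|\le2^{j+1}$ consists of at most four intervals on which $D$ is monotone. By the second mean value theorem, the integral of $w_N=w_N''/D$ over any subinterval of one of them is $O(2^{-3j/4}\nu^{-1/4})$. Summing over $j$ proves the claim.

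Since $Rw_N=I-\mu RI$ and $\|\mu RI\|_\infty\le\|I\|_\infty$, we obtain $\|Rw_N\|_Z\lesssim N^{-1/4}$. Dividing by $\ell_N\asymp A_N^+(1-\sigma)$ gives the bound on $\psi$. Eq.~\eqref{eq:Rn} then gives the bound on $R_n$.
\end{proof}

Let $\cA$ be the space of holomorphic functions on $|\mathrm{Im}\,z|<1$ with finite norm $\sup e^{|\mathrm{Re}\,z|}|f(z)|$. The decay of the Hermite coefficients of such functions is classical (Hille, 1940). We need the following consequences.

\begin{lemma}\label{le:analytic}
There is $0<\gamma\le1$ with the following property. Put $\eps=e^{-\gamma\sqrt n}$, and let $n\ge1$, $0\le\mu\le\gamma/4$ and $\|f\|_\cA\le1$. Then $\eps\le\omega^2$, and
\begin{enumerate}
\item[(i)] $\|(1-\Pi)f\|_{Q^3}+\|(1-P_m)f\|_{Q^3}\lesssim\eps^2$ for $m\ge n$;
\item[(ii)] $\ell_\pm(\Pi f)=\int\Pi f+O(\mu)$;
\item[(iii)] $|\ip f{R(1-\Pi)g}|\lesssim\omega\|g\|_{Q^1}$.
\end{enumerate}
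\end{lemma}

\begin{proof}
If the half-width of the strip and the decay rate are both reduced by $d$, multiplication by $z$ and differentiation have norm $O(1/d)$. Using this $2j$ times with $d=1/(4j)$ gives $\|(x^2-\partial^2)^jf\|\le(Cj)^{2j}$. Hence $|\ip f{w_k}|\le(Cj)^{2j}(2k+1)^{-j}$. The choice $j=\lfloor\sqrt{2k+1}/(eC)\rfloor$ gives $|\ip f{w_k}|\lesssim e^{-4\gamma\sqrt k}$ for some $\gamma$. The same argument applies to $v_k$. This proves (i), and $\eps\le\omega^2$ follows from $N\le2n$.

The Gaussian bound on $\chi_k$ gives $|\partial_\mu\ell_k|\lesssim(k+1)e^{\mu\sqrt{2k}}$. Summing against the coefficients of $f$ proves (ii).

For (iii), split $f$ into $\Pi_kf$ and the remainder. Eqs.~\eqref{eq:key} and \eqref{eq:Ak}, with (i), (ii) and $\|Rw_k\|_\infty\lesssim1$, give
\[
|\ip f{Rw_k}|\lesssim A_k^-+e^{-2\gamma\sqrt k}\lesssim(k+1)^{-1/4}e^{-\mu\sqrt{2k}} .
\]
Now sum over $k\ge N$ using the Cauchy--Schwarz inequality.
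\end{proof}

\app{C}{Weakly Depressed Bumps: First Order}

Let $K_m=(1-vP\partial)^{-1}$ on $V_m$, and let $K=K_\infty$. These operators are uniformly bounded in $X$ for small $v$. Indeed, $K$ is convolution with a one-sided exponential density of scale $v$. For finite $m$, the projection $P$ is orthogonal in $X$, and the ladder relations give $|\ip f{f'}_X|\lesssim\|f\|_X^2$.

All our problems have the form
\begin{equation}\label{eq:general}
U=K_mPJh,\qquad q=\eta Sh,\qquad \int xU=0,
\end{equation}
for a linear operator $S:Y\to Z$. Put $\phi=U-U_*$ and $T\phi=2J(U_*\phi)$. For $m\ge1$, the system becomes
\begin{equation}\label{eq:split}
(1-PT)\phi+PJ(h_*q)=vU_*'+\cN_1,\qquad q-\eta Sh_*=\cN_2,\qquad \int x\phi=0,
\end{equation}
where $\cN_2=\eta S(h-h_*)$ and
\[
\cN_1=PJ[(1-q)\phi^2-2qU_*\phi]+vK_mP\partial PJ(h-h_*)+v^2K_mPU_*'' .
\]

\subsection*{The Linear Part}

The operator $T$ maps $X$ into $Q^3$, so it is compact. It is triangular on the functions $x^kU_*$, with diagonal entries $2^{1-k}$ (compare Fung et al., 2010). Since $TP_m\to T$ in norm, its nonzero eigenvalues are these numbers, and they are algebraically simple. For the eigenvalue 1, the right and left eigenvectors are $U_*'$ and $\ip{h_*'}\cdot$. Put $\Gamma=\ip{h_*'}{U_*'}>0$. As $\int xU_*'\ne0$, the map
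\[
\cB(\phi,b)=\Bigl((1-T)\phi+bU_*',\ \int x\phi\Bigr)
\]
is invertible on $X\times\mathbb R$. It maps $V_m\times\mathbb R$ onto itself.

Let $\cB_m$ be the same map with $PT$ in place of $T$. It is block triangular, and its diagonal blocks are the identity and the restriction of $\cB$ to $V_m\times\mathbb R$. Its inverse is therefore bounded uniformly in $m$. For $f\in X$, write
\[
\cB_m^{-1}(Pf,0)=\bigl(\phi_f,\ \ip{h_*'}{Pf}/\Gamma\bigr),\qquad e_m(f)=-\frac2M\ip{U_*}{\phi_f},
\]
and define
\[
f_m(y)=h_*(y)\,e_m\bigl(J(\cdot-y)\bigr),\qquad g_m=h_*\,JPh_*',\qquad G=\ip{g_m}{Sh_*}.
\]
The map $y\mapsto J(\cdot-y)\in X$ is entire and grows at most quadratically in the strip. Hence $f_m$ and $g_m$ are bounded in $\cA$. By symmetry, $f_m$ is even and $g_m$ is odd. Since $TU_*=2U_*$, we have $\int f_m=e_m(U_*)=2$.

Applying $\cB_m^{-1}$ to Eq.~\eqref{eq:split} shows that every solution satisfies
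\begin{equation}\label{eq:first}
\Gamma v=\eta G+O(\Delta),\qquad E=1+\eta\ip{f_m}{Sh_*}+O(\Delta),
\end{equation}
where $\Delta=\|\cN_1\|_X+\|\cN_2\|_Z+\|\phi\|_X^2$. These constants do not depend on $S$.

\begin{lemma}\label{le:solve}
Let $1\le m\le\infty$, $\|S\|\le C_0$ and $G\ge1/C_0$. For small $r_0$, and then small $v$, Eq.~\eqref{eq:general} has exactly one solution in the ball \eqref{eq:ball}. It satisfies $\|\phi\|_X+\|q\|_Z\lesssim v$, $\eta\asymp v$ and $\Delta\lesssim v^2$. Its distance from any point of the ball with $\int xU=0$ is at most a constant times the residual of that point in Eq.~\eqref{eq:general}, measured in $X\times Z$. All constants and thresholds depend only on $C_0$.
\end{lemma}

\begin{proof}
Consider the left side of Eq.~\eqref{eq:split} with arbitrary data on the right. Eliminate $q$ and apply $\cB_m^{-1}$. The scalar component must vanish, and this determines $\eta$, whose coefficient is $G/\Gamma$. Thus the linear part has a uniformly bounded inverse. By Eq.~\eqref{eq:basic}, $(\cN_1,\cN_2)$ is $O(v^2)$ at the center of the ball and has Lipschitz constant $O(r+v)$ within radius $r\le1$. The contraction principle and Eq.~\eqref{eq:first} give all the claims.
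\end{proof}

\subsection*{The Exact Bump}

We have $Rh_*(x)=\int_x^\infty h_*+O(\mu\jx)$, and the even part of $\int_x^\infty h_*$ is $M/2$. Also $g_\infty=(U_*^3)'/3$. Hence
\begin{equation}\label{eq:G0}
\ip{f_m}{Rh_*}=M+O(\mu),\qquad \ip{g_\infty}{Rh_*}=G_0+O(\mu),\qquad G_0=\frac13\int U_*^5 .
\end{equation}
Gaussian integration gives $G_0=\frac{4\sqrt2}3\sqrt{4\pi/5}$ and $\Gamma=\frac{2\sqrt2}3\sqrt{4\pi/3}$, so $M\Gamma/G_0=\kappa$. Lemma~\ref{le:solve} with $m=\infty$ and $S=R$ proves Theorem~\ref{th:error}(a). We denote this solution by $(U_e,q_e,\eta_e)$, and put $h_e=(1-q_e)U_e^2$.

The same contraction argument works with $\cA$ in place of $X$ and $Y$, and with the space $H^\infty$ of bounded holomorphic functions on the strip in place of $Z$. Indeed, $J$, $\partial J$ and $K$ are bounded on $\cA$, and $R:\cA\to H^\infty$ is bounded uniformly in $\mu$. The operator $T$ is compact on $\cA$, since it improves both the width of the strip and the decay rate. As $\cA\subset X$, the map $\cB$ is injective on $\cA\times\mathbb R$, and hence invertible. By uniqueness, the solution obtained is the same, so
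\begin{equation}\label{eq:reg}
\|U_e-U_*\|_\cA+\|h_e-h_*\|_\cA\lesssim v .
\end{equation}

From here to the end of Appendix D we assume \eqref{eq:range}, with $c_0\le\gamma/4$. For $y=Kf$, a direct calculation gives
\[
(K_mP-K)f=-(1+vK_mP\partial)(1-P)y .
\]
If $|\tilde h-h_*|\lesssim ve^{-|x|}$ on the real line, then $KJ\tilde h=U_*+O(v)$ in $\cA$. Since $PU_*=U_*$, Lemma~\ref{le:analytic}(i) shows that for such $\tilde h$,
\begin{equation}\label{eq:Ures}
\|(K_mP-K)J\tilde h\|_X\lesssim v\eps^2 .
\end{equation}

\subsection*{The Modified Truncation}

The operator $\mu-\partial$ maps the span of $W_{n-1}$ and $Rw_0$ onto $W_n$. The modified truncation is therefore Eq.~\eqref{eq:general} with $S=R\Pi$. Here $G=\ip{g_m}{Rh_*}=G_0+O(\mu+\eps^2)$, so Lemma~\ref{le:solve} applies. By Eq.~\eqref{eq:Ures} and Lemma~\ref{le:analytic}(i), the exact solution has residual $O(v\eps^2)$. This proves Theorem~\ref{th:repair}.

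\app{D}{The Error of the Truncation}

Take $S=R_n$. Since $h_*$ and $R_nh_*$ belong to $W_n$, Theorem~\ref{th:echo} gives
\[
\ip f{R_nh_*}=\ip{\Pi f}{Rh_*}+\rho\,\ell_+(\Pi f)\,\ell_-(h_*).
\]
We apply this to $g_m$ and $f_m$, using Lemma~\ref{le:analytic} and Eq.~\eqref{eq:G0}. Since $\Pi g_m$ is odd, we find
\begin{equation}\label{eq:Gn}
\begin{aligned}
G&=G_0+O(\mu+\eps^2+\mu|\rho|),\\
\ip{f_m}{R_nh_*}&=M(1+2\rho)+O\bigl((1+\rho)(\mu+\eps^2)\bigr).
\end{aligned}
\end{equation}
Moreover, $\mu|\rho|\le\mu/(e^{\mu L_n}-1)\le1/L_n$.

\subsection*{The Case $\sigma\le1/2$}

Here $|\rho|\le1$ and $|\rho|\asymp\omega^2$. Lemmas~\ref{le:bounds} and \ref{le:solve} give a unique weakly depressed solution $(U,q,\eta)$, with
\begin{equation}\label{eq:eta}
M\eta=\kappa v[1+O(v+\mu+\eps^2)] .
\end{equation}
The remainder $O(v^2)$ in Eq.~\eqref{eq:first} is too large when $\rho$ is small. We therefore first bound the error of the profiles by $O(v\omega)$. We then gain a second factor $\omega$ by a duality argument, of the kind used to estimate output functionals in numerical analysis (Pierce and Giles, 2000).

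\emph{The profiles.} Let $d$ be the distance between $(U,q,\eta)$ and $(U_e,q_e,\eta_e)$. By Eq.~\eqref{eq:Rn},
\begin{equation}\label{eq:diff}
(R_n-R)f=\ell_-(\Pi f)\psi-R(1-\Pi)f .
\end{equation}
For $f=h_e$, this is $O(\omega)$ in $Z$, by Lemmas~\ref{le:bounds} and \ref{le:analytic}. Together with Eq.~\eqref{eq:Ures}, the residual bound in Lemma~\ref{le:solve} gives
\[
\|h-h_e\|_Y\lesssim d\lesssim v\omega .
\]
Split $h=h_*+(h_e-h_*)+(h-h_e)$. Using Lemma~\ref{le:analytic} for the first two terms and Lemma~\ref{le:bounds} for the third, we get
\begin{equation}\label{eq:ellh}
\ell_-(\Pi h)=M+O(\mu+v+d/\omega)=M+O(\mu+v).
\end{equation}

\emph{The forcing.} The truncated solution satisfies the exact equations with forcing terms,
\[
U=KJh+\xi,\qquad q=\eta Rh+\zeta,
\]
where $\xi=(K_mP-K)Jh$ and $\zeta=\eta(R_n-R)h$. Write
\[
h=(1-q)U_e(2U-U_e)+(1-q)(U-U_e)^2 .
\]
By Eq.~\eqref{eq:reg}, the bound \eqref{eq:Ures} applies to the first term. The second is $O(d^2)$ in $Y$. Hence $\|\xi\|_X\lesssim v\eps^2+v^2\omega^2$.

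The linearization of the exact system at $(U_e,q_e,\eta_e)$ is within $O(v)$ of the linear part of Eq.~\eqref{eq:split} for $m=\infty$ and $S=R$. It is thus uniformly invertible. Let $\Phi_1(\xi)+\Phi_2(\zeta)$ be the resulting linear response of $E$. The functionals $\Phi_1$ and $\Phi_2$ are uniformly bounded, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
E_{m,n}-E=\Phi_1(\xi)+\Phi_2(\zeta)+O(d^2)=\Phi_2(\zeta)+O(v\eps^2+v^2\omega^2).
\end{equation}

\emph{The response.} In the linearized system with forcing $(0,z)$, where $z\in Z$, subtract $z$ from the variation of $q$. This changes the forcing to $(-KJ(U_e^2z),-\eta_eR(U_e^2z))$ and leaves the variation of $U$ unchanged. Therefore
\[
\Phi_2(z)=\ip{F_0}z-\eta_e\Phi_2\bigl(R(U_e^2z)\bigr),\qquad F_0(y)=-U_e(y)^2\,\Phi_1\bigl(KJ(\cdot-y)\bigr).
\]
By Eq.~\eqref{eq:reg}, $F_0$ is bounded in $\cA$. The map $z\mapsto\eta_eR(U_e^2z)$ has norm $O(v)$ on $Z$. Its transpose $\eta_eU_e^2R^*$ has norm $O(v)$ on $\cA$, where $R^*f(y)=\int_0^\infty e^{-\mu s}f(y-s)\,ds$. Iteration gives
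\[
\Phi_2(z)=\ip Fz,\qquad F=\sum_{j\ge0}(-\eta_eU_e^2R^*)^jF_0,\qquad \|F\|_\cA\lesssim1 .
\]
The linear part of Eq.~\eqref{eq:split} with forcing $(0,1)$ has the solution $\phi=U_*$, $q=1$, $\eta=0$. Thus $\int F=\Phi_2(1)=2+O(v)$.

Now Eq.~\eqref{eq:Rn} and Lemma~\ref{le:analytic} give
\begin{align*}
\ip F\psi&=\rho\,\ell_+(\Pi F)+O(\eps^2)=2\rho[1+O(v+\mu)]+O(\eps^2),\\
|\ip F{R(1-\Pi)h}|&\lesssim\|(1-\Pi)h_e\|_{Q^1}+\omega\|h-h_e\|_{Q^1}\lesssim\eps^2+v\omega^2 .
\end{align*}
Combining these with Eqs.~\eqref{eq:eta}--\eqref{eq:taylor}, we obtain
\[
E_{m,n}-E=2\kappa v\rho[1+O(v+\mu)]+O(v\eps^2+v^2\omega^2).
\]
Since $\eps\le\omega^2\asymp|\rho|$, this is Eq.~\eqref{eq:error}. The bracket lies between $1/2$ and $3/2$ when $c_0$ and $1/n_0$ are small.

\subsection*{The Case $\sigma>1/2$}

Now $\rho>1$ and $\omega\asymp1$. For a weakly depressed solution, $\|h-h_*\|_Y\lesssim r_0$. If $r_0$ is small, Lemma~\ref{le:bounds} gives
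\[
r_0\gtrsim\ip{w_0}q=\eta\bigl[\ip{w_0}{R\Pi h}+\rho\,\ell_0\ell_-(\Pi h)\bigr]\gtrsim\eta\rho .
\]
Thus $s=v+\eta\rho$ is small. Lemma~\ref{le:bounds} also gives $\|q\|_Z\lesssim\eta\rho$. Since $\|\cN_1\|_X\lesssim(v+\|\phi\|_X+\|q\|_Z)^2$, the bound on $\cB_m^{-1}$ gives $\|\phi\|_X\lesssim s$. Hence $\Delta\lesssim s^2$.

The first relation in Eq.~\eqref{eq:first} now implies $v\lesssim\eta+s^2$, so $s\asymp\eta\rho$. Let $o(1)$ denote a quantity that can be made arbitrarily small by reducing $r_0$, $c_0$ and $1/n_0$. Eqs.~\eqref{eq:first} and \eqref{eq:Gn}, with Theorem~\ref{th:error}(a), give
\[
E_{m,n}-1=M\eta(1+2\rho)+o(1)s,\qquad E-1=\kappa v+o(1)s=M\eta+o(1)s .
\]
The difference is $\gtrsim s\ge v$. This completes the proof of Theorem~\ref{th:error}.

\app{E}{The Boundary of the Moving Phase}

Consider any sequence of exact moving bumps with $\ok\to1$ and $\ob\to\infty$. We show that they are eventually slow and weakly depressed. By Eq.~\eqref{eq:parabola}, $E\le1/\ok$.

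\subsection*{The Mean Depression}

The bounded solution of the equation for $p=1-q$ is
\begin{equation}\label{eq:p}
p(x)=\int_0^\infty\mu e^{-\mu s}\exp\Bigl(-\eta\int_x^{x+s}U^2\Bigr)ds .
\end{equation}
Thus $0<p<1$, and $U=KJh>0$. Put $\bar p=\int h/\int U^2$, so that $\int U=\int h=\bar pME$. Since $U^2\ge h$ and $\|U\|\le\|Jh\|$,
\[
1-\bar p=\frac{\ip q{U^2}}{\|U\|^2}\ge\eta\,\frac{\ip h{Rh}}{\|Jh\|^2}.
\]
The quadratic forms in the last ratio have Fourier symbols $\mu/(\mu^2+k^2)$ and $e^{-k^2}$. If $\mu\ge1$, the ratio is at least $1/\mu$, which gives $1>\eta/\mu=\ob B$. This is impossible for $\ob\ge1$, so eventually $\mu<1$.

The same forms have kernels $\frac12e^{-\mu|x|}$ and $e^{-x^2/4}/(2\sqrt\pi)$. Since $h\ge0$ and $\mu|x|\le\mu^2+x^2/4$,
\begin{equation}\label{eq:pbar}
1-\bar p\ge\sqrt\pi\,e^{-\mu^2}\eta .
\end{equation}
In particular, $\eta<2$, and $\mu=\eta/(\ob B)\to0$.

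\subsection*{The Width of the Bump}

Call a positive function $f$ \emph{$\lambda$-wide} if $\log f+\lambda x^2/2$ is convex. We follow this bound on curvature once around the fixed point equation. A similar device, with the opposite convexity, is used by Calvez, Poyato, and Santambrogio (2023). We need three facts.

First, translations preserve the property, and so do positive mixtures, by H\"older's inequality. Under multiplication, the constants add. If $f=e^{-\lambda x^2/2}f_1$ with $f_1$ log-convex, completing the square expresses $Jf$ as $e^{-\lambda x^2/(2+2\lambda)}$ times a mixture of log-convex functions. Hence $Jf$ is $\lambda/(1+\lambda)$-wide.

Second, if $f$ is smooth and $\lambda$-wide, then
\begin{equation}\label{eq:tangent}
f(x+z)\ge f(x)e^{bz-\lambda z^2/2},\qquad b=f'(x)/f(x).
\end{equation}
Integrating over $z$ and maximizing $|b|e^{-b^2/2\lambda}$ gives
\begin{equation}\label{eq:slope}
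|f'(x)|\le\frac{\lambda}{\sqrt{2\pi e}}\int f .
\end{equation}

Third, suppose that $f$ is also a probability density, with distribution function $\Psi$. Put $j(t)=f(\Psi^{-1}(t))$, and let $j_*$ be the corresponding function for $U_*/M$. Then
\begin{equation}\label{eq:j}
j(t)\le\sqrt{2\lambda}\,j_*(t)\qquad(0<t<1).
\end{equation}
This is a one-dimensional case of the contraction theorem of Caffarelli (2000), and it has a short proof. Integrate Eq.~\eqref{eq:tangent} over $z<0$ and over $z>0$ at $x=\Psi^{-1}(t)$. This gives two upper bounds on $j(t)$, one increasing and one decreasing in $b$. Both are equalities for the Gaussian of variance $1/\lambda$, at its own value of $b$. For every $b$, one of them therefore gives Eq.~\eqref{eq:j}.

The profile $U$ is a mixture of translates of $J$, so it is $1$-wide. Let $\lambda$ be its least admissible constant, which is positive because $U$ is integrable. Eqs.~\eqref{eq:p} and \eqref{eq:slope}, the latter applied to $U^2$, show that $p$ is $2\lambda y$-wide, where $y=4\eta E/\sqrt e$. Thus $h$ is $2\lambda(1+y)$-wide. From $U=KJh$, we conclude that
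\[
\lambda\le\frac{2\lambda(1+y)}{1+2\lambda(1+y)},\qquad\text{so}\qquad 2\lambda\le\frac{1+2y}{1+y}\le1+y .
\]
Take $f=U/\int U$. Then $\int_0^1j=\int f^2=1/(\bar p^2ME)$, while $\int_0^1j_*=1/M$. Eq.~\eqref{eq:j} gives $1\le\bar p^2E\sqrt{1+y}$. With Eq.~\eqref{eq:pbar}, this implies
\[
\log E\ge2\eta\bigl(\sqrt\pi\,e^{-\mu^2}-E/\sqrt e\bigr).
\]
Since $\mu\to0$ and $E\le1/\ok\to1$, we obtain $\eta\to0$ and $E\to1$. It follows that $\|q\|_\infty\le\eta\int h\to0$ and $\bar p\to1$.

\subsection*{Convergence to the Gaussian}

We now have $j\le(1+o(1))j_*$ and $\int j\to\int j_*$, so $j\to j_*$ in $L^1(0,1)$. The derivative $(j^2)'=2f'\circ\Psi^{-1}$ is uniformly bounded by Eq.~\eqref{eq:slope}, so the convergence is uniform.

Temporarily place the origin at the median of $f$. Then $\Psi^{-1}(t)=\int_{1/2}^tds/j(s)$ converges locally uniformly to its Gaussian counterpart. Hence $\Psi$ and $f=j\circ\Psi$ converge uniformly. By Scheff\'e's lemma, $U\to U_*$ in $L^1$ as well as uniformly, and so $h\to h_*$ in $L^1$. The Fourier transform of $U-vU'=Jh$ at wave number 1 now gives $v\to0$.

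Since $\|Jg\|_X\lesssim\|\jx^2g\|$, the equation $U=KJh$ yields
\[
\|U-U_*\|_X\lesssim v+(\|U-U_*\|_\infty+\|q\|_\infty)(1+\|U-U_*\|_X).
\]
Thus $U\to U_*$ in $X$. The center of mass tends to zero, so this remains true after we move the origin back. Finally, $q'=\mu q-\eta h$ gives $\|q\|_Z\to0$. Eventually, then, our bumps are those of Theorem~\ref{th:error}(a).

For these bumps, $E\le1/(1-\delta)$ gives $v\le(1+o(1))\delta/\kappa$. Since $\ok E\to1$, Eq.~\eqref{eq:parabola} gives $B\to2$ and
\[
\ob=(1+o(1))\frac{\kappa\tau v^2}{2M}\le(1+o(1))\frac{\tau\delta^2}{2M\kappa},\qquad \frac1{2M\kappa}=\frac{\sqrt{15}}{40\pi}.
\]
As $\tau\delta^2\to\infty$, any sequence violating the upper bound in Theorem~\ref{th:true} would have $\ob\to\infty$. The upper bound is therefore proved.

Conversely, fix $0<b<1$ and take $v=b\delta/\kappa$. Then $\mu\to0$, and the solution in Theorem~\ref{th:error}(a) eventually has $\ok E\le1$. Eq.~\eqref{eq:parabola} can be solved for $B$, and it gives $\ob=(b^2+o(1))\tau\delta^2/(2M\kappa)$. Letting $b\to1$ completes the proof.

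\app{F}{Moving Bumps at Odd Orders}

Let $n$ be odd and $\mu\le1$. Write $R_n^0$ for $R_n$ at $\mu=0$. If $q\in W_n$, then $\|xq\|^2\le2N\|q\|^2$, so at least half of $\int q^2$ comes from $|x|\le2\sqrt N$. Hence $\|q\|\lesssim N^{1/4}\|q\|_\infty$. The adjoint of $R_n$ is its conjugate by reflection. The resolvent identity and Lemma~\ref{le:bounds} therefore give
\begin{equation}\label{eq:res}
|\ip g{(R_n-R_n^0)h_*}|=\mu|\ip{R_n^*g}{R_n^0h_*}|\lesssim\mu\sqrt N\,\|g\|_{Q^1}.
\end{equation}
The function $R_n^0h_*$ is odd, and $f_m$ is even. Thus
\begin{equation}\label{eq:cancel}
\ip{f_m}{R_nh_*}=O(\mu\sqrt N).
\end{equation}

To apply Lemma~\ref{le:solve}, we need a lower bound on $\ip{g_m}{R_n^0h_*}$ for all $m\ge1$ and all odd $n$. Below, $\propto$ means equality up to a positive absolute constant. Put $\alpha_j=\sqrt{(2j+1)!}/(2^jj!)$. Solving $-\Pi q'=h_*$ by means of $\sqrt2\,w_k'=\sqrt k\,w_{k-1}-\sqrt{k+1}\,w_{k+1}$ gives
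\[
-R_n^0h_*\propto\sum_{0\le j<N/2}w_{2j+1}/\alpha_j .
\]
Mehler's formula gives, for $|t|<1$,
\begin{equation}\label{eq:mehler}
\sum_{j\ge0}\alpha_j(-t)^jw_{2j+1}(x)\propto(1-t)^{-3/2}\,x\exp\Bigl[-\frac{(1+t)x^2}{2(1-t)}\Bigr].
\end{equation}
Let $y_s=\sum_j\alpha_j(-s)^jv_{2j+1}$. Then $-h_*'\propto y_{1/3}$. Gaussian convolution and Eq.~\eqref{eq:mehler} give
\[
h_*Jy_s\propto(3-s)^{-3/2}\,xe^{-2x^2/(3-s)}\propto(7-s)^{-3/2}\sum_{j\ge0}\alpha_j\Bigl(-\frac{1+s}{7-s}\Bigr)^jw_{2j+1}.
\]
Consequently,
\[
-\ip{h_*Jy_s}{R_n^0h_*}\propto\Theta(s):=(7-s)^{-3/2}\sum_{0\le j<N/2}\Bigl(-\frac{1+s}{7-s}\Bigr)^j .
\]
Applying $P_m$ to $y_s$ truncates its Taylor series in $s$. So $\ip{g_m}{R_n^0h_*}$ is proportional to the Taylor series of $\Theta$, summed up to degree $\lfloor(m-1)/2\rfloor$ at $s=1/3$. We have $\Theta(0)\ge\frac67\,7^{-3/2}$, and $|\Theta|\le\frac32\,6^{-3/2}$ on the closed unit disk. By Parseval's identity and the Cauchy--Schwarz inequality, every such sum is at least
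\[
\frac67\,7^{-3/2}-\frac32\,6^{-3/2}\Bigl(\sum_{j\ge1}9^{-j}\Bigr)^{1/2}>0.046-0.037>0 .
\]

Suppose now that $v$ is small and $\mu\sqrt N\le2v$. By Eq.~\eqref{eq:res}, $G$ is bounded below by a positive absolute constant. Lemma~\ref{le:solve}, with Eqs.~\eqref{eq:first} and \eqref{eq:cancel}, gives a solution of the truncation with
\[
\eta\asymp v,\qquad E_{m,n}=1+O(v^2).
\]
Take $v=c_1\sqrt\delta$, with $c_1$ so small that the last relation implies $|E_{m,n}-1|\le\delta$. If $n\le c(\tau\delta)^2$ and $c\le c_1^4$, then $\mu\sqrt N\le\sqrt{2c\delta}/c_1\le2v$, as required. For small $\delta$ we have $8/9\le\ok E_{m,n}\le1$, so Eq.~\eqref{eq:parabola} has a root $B\in[2,3]$. It gives $\ob=\tau v\eta/B\gtrsim c_1^2\tau\delta$. Reducing $c$ if necessary proves Theorem~\ref{th:odd}.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Amari, S. (1977). Dynamics of pattern formation in lateral-inhibition type neural fields. \emph{Biol.\ Cybern.}, 27, 77--87.
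\item Askey, R., and Wainger, S. (1965). Mean convergence of expansions in Laguerre and Hermite series. \emph{Amer.\ J.\ Math.}, 87, 695--708.
\item Barrett, W. (1961). Convergence properties of Gaussian quadrature formulae. \emph{Comput.\ J.}, 3, 272--277.
\item Boyd, J. P. (2001). \emph{Chebyshev and Fourier Spectral Methods} (2nd ed.). Dover.
\item Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm.\ Math.\ Phys.}, 214, 547--563.
\item Cai, Z., and Wang, Y. (2018). Suppression of recurrence in the Hermite-spectral method for transport equations. \emph{SIAM J.\ Numer.\ Anal.}, 56. arXiv:1709.08194.
\item Calvez, V., Poyato, D., and Santambrogio, F. (2023). Uniform contractivity of the Fisher infinitesimal model with strongly convex selection. Preprint.
\item Faye, G. (2013). Existence and stability of traveling pulses in a neural field equation with synaptic depression. \emph{SIAM J.\ Appl.\ Dyn.\ Syst.}, 12, 2032--2067.
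\item Fung, C. C. A., and Amari, S. (2015). Spontaneous motion on two-dimensional continuous attractors. \emph{Neural Comput.}, 27. arXiv:1502.00127.
\item Fung, C. C. A., Wong, K. Y. M., Wang, H., and Wu, S. (2012). Dynamical synapses enhance neural information processing: Gracefulness, accuracy and mobility. \emph{Neural Comput.}, 24. arXiv:1104.0305.
\item Fung, C. C. A., Wong, K. Y. M., and Wu, S. (2010). A moving bump in a continuous manifold: A comprehensive study of the tracking dynamics of continuous attractor neural networks. \emph{Neural Comput.}, 22. arXiv:0808.2341.
\item Grant, F. C., and Feix, M. R. (1967). Fourier-Hermite solutions of the Vlasov equations in the linearized limit. \emph{Phys.\ Fluids}, 10, 696--702.
\item Hastings, S. (2015). Existence of traveling waves in a neural model. arXiv:1503.04057.
\item Hille, E. (1940). Contributions to the theory of Hermitian series II. \emph{Trans.\ Amer.\ Math.\ Soc.}, 47, 80--94.
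\item Issan, O., Chapurin, O., Koshkarov, O., and Delzanno, G. L. (2024). Effects of artificial collisions, filtering, and nonlocal closure approaches on Hermite-based Vlasov-Poisson simulations. arXiv:2412.07073.
\item Muckenhoupt, B. (1970). Mean convergence of Hermite and Laguerre series II. \emph{Trans.\ Amer.\ Math.\ Soc.}, 147, 433--460.
\item Pierce, N. A., and Giles, M. B. (2000). Adjoint recovery of superconvergent functionals from PDE approximations. \emph{SIAM Rev.}, 42, 247--264.
\item Tsodyks, M., Pawelzik, K., and Markram, H. (1998). Neural networks with dynamic synapses. \emph{Neural Comput.}, 10, 821--835.
\item Wang, H., Lam, K., Fung, C. C. A., Wong, K. Y. M., and Wu, S. (2015). A rich spectrum of neural field dynamics in the presence of short-term synaptic depression. arXiv:1502.03662.
\item York, L. C., and van Rossum, M. C. W. (2009). Recurrent networks with short term synaptic depression. \emph{J.\ Comput.\ Neurosci.}, 27, 607--620.
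\end{list}

\end{document}
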